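\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\codim}{\operatorname{codim}}

\title{Unwrapping All ReLU Networks into Shallow Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with $R$ activation regions unwraps into a regression tree with $R$ leaves, and this has been proposed as a route to cheap and exact SHAP values. We give three results that determine what this route can deliver. First, every ReLU network with $R$ regions on a convex domain is exactly a sum of at most $R^2$ rules, each applying a local linear model under at most $\log_2R$ half-space conditions. Neither bound depends on depth, width, dimension or weights. The length $\log_2R$ is optimal, whereas general trees with $R$ leaves need length $R-1$. Second, for $n$ features and integer local weights of size $W$, exact SHAP values can be computed in time $(nW+1)^{\lfloor\log_2R\rfloor}$, up to a factor polynomial in $R$ and the input size. Finally, this exponent of $W$ is optimal for every $R$ under the Strong Exponential Time Hypothesis, and the Exponential Time Hypothesis rules out polynomial time in the size of the unwrapped network.
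\end{abstract}

\noindent\textbf{Keywords:} ReLU Networks, Activation Regions, Decision Forests, SHAP Values, Explainable Artificial Intelligence

\section{Introduction}

Unwrapping replaces a ReLU network by a list of convex regions, each with a linear model. Villani and McBurney \cite{VM} organise this list as a tree and as a propositional theory, and propose using it to compute exact SHAP values cheaply. They obtain a closed form when all masked inputs lie in one region, but their general formula still sums over exponentially many coalitions. Does having few regions make a network easy to explain? The tree alone cannot show this, because a single leaf with many conditions can encode an arbitrary satisfiability problem. We prove that the trees of networks have much more structure. Each of their $R$ leaves is a signed sum of at most $R$ conjunctions of only $\log_2R$ conditions. Hence every network is a forest of logarithmic depth, and this leads to matching upper and conditional lower bounds for exact SHAP.

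\textbf{Related Work.} The decomposition into local linear models and its tree form are developed in \cite{Sud,Ayt,VM}. Conversions to shallow networks \cite{VS,Two} control the number of layers, while we control the number of half-spaces that interact. Every continuous piecewise linear function on $\mathbb R^n$ is a signed sum of maxima of $n+1$ affine functions \cite{WS}. The least possible arity is characterised in \cite{KPS}, and planar functions have decompositions of linear size \cite{Zan}. Our expansion is a variant of the inclusion--exclusion formulas for polyhedra of Naiman and Wynn \cite{NW}, whose depth is bounded by the dimension; see also \cite{Goa}. The new point is to bound its length and its size by the number of regions. For one hidden layer, the regions come from a hyperplane arrangement, and short expansions follow from \cite{VG,ARS}. Applying those ideas to $L$ layers in turn gives about $L\log_2R$ conditions and $R^L$ terms. We remove the dependence on $L$ from both.

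Exact SHAP \cite{LL} is $\#P$-hard for neural networks in general \cite{VdB}. It is tractable for binarised networks of bounded width \cite{MBK}, and there are explicit formulas for linear models on axis-parallel boxes \cite{AB}. The branch-and-bound method of \cite{Boe} exploits linear regions in practice, but may take time exponential in the number of features. We know of no earlier algorithm for deep networks that is quasi-polynomial in the number of regions.

\textbf{Roadmap.} Section \ref{sec:unwrap} fixes notation and isolates the property that distinguishes networks from trees. Section \ref{sec:symb} constructs the forest, and Section \ref{sec:exp} applies it to SHAP values. The proofs are in the Appendices.

\section{Unwrapping Networks on a Convex Domain}\label{sec:unwrap}

This section describes unwrapping one neuron at a time. We make no general position assumption, so shared, sparse and quantised weights are all allowed.

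\subsection{Preliminaries}

Let $\sigma(t)=\max\{0,t\}$. We write $[\,\cdot\,]$ for the indicator of a condition. A function \emph{takes both signs} on a set if it has a strictly positive and a strictly negative value there.

\begin{definition}[\textbf{ReLU Network}]
A ReLU network on $\mathbb R^n$ is a sequence of preactivations $g_1,\dots,g_N$, where $g_j(x)$ is an affine function of $x,\sigma(g_1(x)),\dots,\sigma(g_{j-1}(x))$. Its output $\Net(x)\in\mathbb R$ is an affine function of $x$ and all the $\sigma(g_j(x))$.
\end{definition}

This covers feed-forward and residual networks and, after vectorisation, the graph convolutional and tensor networks of \cite{VM}. Vector outputs are treated coordinatewise. On a bounded domain, skip connections can be replaced by neurons that are always active, so our lower bounds also apply to strictly layered networks.

\begin{definition}[\textbf{Rules and Trees}]
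A \emph{conjunction of length $k$} is the indicator of an intersection of $k\ge0$ half-spaces, each open or closed. A \emph{rule of length $k$} is such a conjunction multiplied by an affine function. A \emph{regression tree} is a binary decision tree with a half-space at each internal node and an affine function at each leaf.
\end{definition}

A rule of length $k$ is a regression tree of depth $k$ with one nonzero leaf. A sum of short rules is therefore a shallow forest.

\subsection{Unwrapping Neuron by Neuron}

Fix a convex set $X\subseteq\mathbb R^n$ with nonempty interior $D$. We define families of \textbf{cells} $\Cells_0,\dots,\Cells_N$, starting from $\Cells_0=\{D\}$. On a cell $Q\in\Cells_{j-1}$ none of $g_1,\dots,g_{j-1}$ takes both signs, so $g_j$ is affine on $Q$.
\begin{itemize}
\item If $g_j$ takes both signs on $Q$, then $Q$ is \emph{split}, and its children are $Q\cap\{g_j\ge0\}$ and $Q\cap\{g_j\le0\}$. The affine function that agrees with $g_j$ on $Q$ is called a \textbf{test}.
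\item Otherwise $Q$ is its own only child.
\end{itemize}
The children form $\Cells_j$. Every cell is convex and has nonempty interior.

The members of $\Cells_N$ are the \textbf{regions}, and $R=|\Cells_N|$. Their interiors carry distinct activation patterns and are dense in $X$. Thus $R$ is the number of activation patterns attained on open subsets of $X$. There are $R-1$ splits, and on each region $P$ the network equals an affine function $\eta_P$, its \textbf{local linear model}.

The next lemma is immediate from the definition.

\begin{lemma}[\textbf{Shared Cuts}]\label{lem:shared}
Let $F\subseteq Q\in\Cells_{j-1}$. If $g_j$ takes both signs on $F$, then $Q$ has two children, one containing $F\cap\{g_j\ge0\}$ and the other containing $F\cap\{g_j\le0\}$. Otherwise some child of $Q$ contains $F$.
\end{lemma}

The set $F$ may be a face common to many cells. A neuron that cuts this face must then split all of those cells, while a general tree could split just one. The bounds in the next section come from counting these forced splits.

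\section{Symbolic Representation by Short Rules}\label{sec:symb}

A region can have as many as $R-1$ facets. We first expand its indicator into short conjunctions, and then assemble the expansions into a forest.

\subsection{Half-Space Conditions for One Region}

Fix a region $P$, with ancestors $D=P_0\supseteq P_1\supseteq\dots\supseteq P_N=P$. Let $a_j$ be the affine function that agrees with $\pm g_j$ on $P_{j-1}$, with the sign chosen so that
\[
P_j=P_{j-1}\cap\{a_j\ge0\}.
\]
We build lists $\Lambda_0,\dots,\Lambda_N$ of pairs $(\psi,F)$. Here $\psi$ is a signed conjunction, and $F\subseteq P_j$ is a nonempty intersection of $D$ with a closed polyhedron. The list $\Lambda_0$ consists of the single pair $(1,D)$. To obtain $\Lambda_j$, write $a=a_j$ and treat each $(\psi,F)\in\Lambda_{j-1}$ as follows.
\begin{enumerate}
\item[(i)] If $a\ge0$ on $F$, keep $(\psi,F)$.
\item[(ii)] If $a$ takes both signs on $F$, replace the pair by the two pairs
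\[
\bigl(\psi,\;F\cap\{a\ge0\}\bigr)\qquad\text{and}\qquad\bigl(-\psi\cdot[a<0],\;F\cap\{a=0\}\bigr).
\]
\item[(iii)] Otherwise $a\le0$ on $F$, with a negative value somewhere. Replace the pair by
\[
\bigl(\psi\cdot[a\ge0],\;F\cap\{a=0\}\bigr),
\]
or delete it if $F\cap\{a=0\}$ is empty.
\end{enumerate}
Case (iii) handles a hyperplane that touches a face without crossing it. Such a hyperplane need not create a region, so it is important that it does not create a term.

\begin{lemma}[\textbf{Expansion of a Region}]\label{lem:identity}
For every $x\in D$,
\[
[x\in P]=\sum_{(\psi,F)\in\Lambda_N}\psi(x).
\]
\end{lemma}

\begin{lemma}[\textbf{Few and Short Terms}]\label{lem:short}
The list $\Lambda_N$ has at most $R$ pairs, and each of its conjunctions has length at most $\log_2R$.
\end{lemma}

Lemma \ref{lem:identity} holds for any sequence of half-spaces. Lemma \ref{lem:short} is where the network is used.

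\subsection{Networks are Shallow Forests}

Assigning boundary points to regions in a consistent way gives our main result.

\begin{theorem}[\textbf{Forest for a Neural Network}]\label{thm:forest}
Let $\Net$ be any ReLU network with $R$ regions on a convex set $X$ with nonempty interior.
\begin{enumerate}
\item[(a)] There is a partition of $X$ into sets $X_P\subseteq\overline P$, one for each region $P$, such that on $X$ the indicator of each $X_P$ is a sum of at most $R$ conjunctions of length at most $\log_2R$, with coefficients $\pm1$.
\item[(b)] At every point of $X$, the network is the sum of a fixed family of at most $R^2$ rules of length at most $\log_2R$. Each rule applies some $\pm\eta_P$, and each of its half-spaces is bounded by the zero set of a test.
\item[(c)] If the parameters are rational and $X$ is a polytope given by rational inequalities, the rules can be computed in time polynomial in $R$ and the input size.
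\end{enumerate}
\end{theorem}

In the logical reading of \cite{VM}, propositions of the network's theory correspond to unions of regions. By (a), every such union is a signed sum of at most $R^2$ conjunctions of at most $\log_2R$ half-space atoms.

The length cannot be improved, and the forest cannot be replaced by one shallow tree.

\begin{proposition}[\textbf{Sharpness}]\label{prop:sharp}
Let $k,m\ge1$.
\begin{enumerate}
\item[(a)] Some network with at most $2^k$ regions on $[-1,1]^k$ is not a finite sum of rules of length less than $k$, even with arbitrary half-spaces and affine functions. The same is true of some regression tree with only $k+1$ leaves.
\item[(b)] Some network with $m+1$ regions on the unit ball of $\mathbb R^m$ is not computed there by any regression tree of depth less than $7m/16$.
\end{enumerate}
\end{proposition}

We do not know whether the number $R^2$ of rules is optimal. Theorem \ref{thm:forest} also shows that the passage from networks to trees cannot be reversed with few regions, even if the network only has to match the labels of a finite dataset.

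\begin{corollary}[\textbf{Trees are not Networks}]\label{cor:disj}
Label $(x,y)\in\{0,1\}^{2n}$ positive if $x_iy_i=0$ for all $i$, and negative otherwise. A tree with $n+1$ leaves computes these labels. Every ReLU network whose output has these strict signs has $2^{\Omega(n/\log n)}$ regions on $[0,1]^{2n}$, whatever its architecture and weights.
\end{corollary}

\section{Explainability}\label{sec:exp}

SHAP values are linear in the model, so they can be computed one rule at a time. The length of the rules then becomes the exponent of the running time.

\subsection{Exact SHAP Values}

\begin{definition}[\textbf{SHAP Values}]
Let $x\in\mathbb Z^n$ be an instance. Let $Z$ be a random reference input with independent coordinates, each given by a finite list of integer values and rational probabilities. For a model $f$, put $v(S)=\mathbb E\,f(x_S,Z_{\bar S})$. The SHAP value of feature $i$ is
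\[
\phi_i(f)=\sum_{S\not\ni i}\frac{|S|!\,(n-1-|S|)!}{n!}\bigl(v(S\cup\{i\})-v(S)\bigr).
\]
\end{definition}

A constant $Z$ gives \emph{baseline} SHAP, as in \cite{VM}. A background dataset is handled by averaging over its baselines.

Let $G_i$ consist of $x_i$ and the values of $Z_i$. The \textbf{masked inputs} form the grid $G=\prod_iG_i$, and we take $X$ to be its convex hull. This is a box, with side lengths $d_i$. Features with $d_i=0$ have SHAP value zero and are absorbed into the biases. We assume that the network has integer parameters; rational ones can be rescaled because $\sigma$ is positively homogeneous. The \textbf{weight} of an affine function $c_0+\sum_ic_iy_i$ is $\max_{i\ge1}|c_i|d_i$. Let $W\ge1$ bound the weights of the tests, and let $s$ be the total bit size of the network, $x$ and $Z$.

\begin{theorem}[\textbf{Exact SHAP Values of a ReLU Network}]\label{thm:shap}
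If the network has $R$ regions on $X$, all its SHAP values can be computed exactly and deterministically in time
\[
\poly(s,R)\cdot(nW+1)^{\lfloor\log_2R\rfloor}.
\]
The regions need not be given in advance.
\end{theorem}

The local lemma of \cite{VM} is the case $R=1$. Only regions inside the box are counted. A layered network with $L$ hidden layers, widths at most $w$ and parameters bounded by $b$ has $W\le(wb)^L\max_id_i$. For networks of bounded depth with $O(\log s)$-bit parameters and features, the time is therefore $s^{O(1+\log R)}$.

The next theorem shows that the exponent is exact. It uses the Exponential Time Hypothesis (ETH), that 3-SAT on $n$ variables has no $2^{o(n)}$ algorithm. It also uses the strong form (SETH), that for each $\varepsilon>0$ some $k$-SAT problem has no $O(2^{(1-\varepsilon)n})$ algorithm.

\begin{theorem}[\textbf{The Optimal Exponent}]\label{thm:lower}
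The following hold already for one baseline SHAP value, with instance $(1,\dots,1)$ and baseline $0$.
\begin{enumerate}
\item[(a)] Assume SETH, and fix $R\ge2$ and $\varepsilon>0$. No algorithm handles networks with at most $R$ regions in time $\poly(s)\,W^{\lfloor\log_2R\rfloor-\varepsilon}$.
\item[(b)] Assume ETH, and put $M=s+R+W$. No algorithm runs in time $M^{o(\log M)}$, even for two hidden layers. This matches the bound $M^{O(\log M)}$ of Theorem \ref{thm:shap}.
\item[(c)] For general regression trees with a fixed number $R\ge2$ of leaves and integer tests of weight at most $W$, time $\poly(s)\,W^{R-1}$ suffices. Under SETH the exponent $R-1$ cannot be lowered.
\end{enumerate}
\end{theorem}

Treating an unwrapped network as an arbitrary tree thus raises the exponent from $\lfloor\log_2R\rfloor$ to $R-1$.

\subsection{Scope of the Method}

The number $R$ can be exponential in $n$. For inputs of polynomial size, Theorem \ref{thm:shap} improves on enumerating coalitions when $\log R\cdot\log(nW+1)=o(n)$. One could hope to count only the activation patterns attained at masked inputs, since only these occur in the general formula of \cite{VM}. Appendix \ref{app:masked} shows that this works at bounded depth, and that at unbounded depth the problem is NP-hard with linearly many such patterns.

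Multiplicative interactions are harmless after the last ReLU. If the output is a polynomial of bounded degree in the inputs and activations, Theorems \ref{thm:forest} and \ref{thm:shap} hold with the same proofs and polynomial local models $\eta_P$. Before a ReLU, they make the problem hard. For a graph $(V,E)$ and an integer $K$, consider the single neuron
\[
\sigma\Bigl(y_0+\sum_{v\in V}y_v-\sum_{uv\in E}y_uy_v-K\Bigr),
\]
with the instance and baseline of Theorem \ref{thm:lower}. The marginal contribution of $y_0$ to $S\subseteq V$ is $[\,|S|-e(S)\ge K\,]$, where $e(S)$ counts the edges inside $S$. So $\phi_0>0$ exactly when the graph has an independent set of size $K$, which is NP-hard to decide.

\begin{thebibliography}{99}\small
\bibitem{ABHS} A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Trans. Algorithms} 18, 2022.
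\bibitem{AB} S. I. Amoukou and N. J-B. Brunel. Regional explanations: bridging local and global variable importance. arXiv:2604.11223.
\bibitem{ARS} R. P. Anstee, L. R\'onyai and A. Sali. Shattering news. \emph{Graphs Combin.} 18, 2002.
\bibitem{Ayt} C. Aytekin. Neural networks are decision trees. arXiv:2210.05189.
\bibitem{Boe} D. Boetius, S. Bassan, G. Katz, S. Leue and T. Sutter. Verified SHAP: provable bounds for exact Shapley values of neural networks. arXiv:2605.24084.
\bibitem{Two} F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.
\bibitem{Goa} X. Goaoc, J. Matou\v{s}ek, P. Pat\'ak, Z. Safernov\'a and M. Tancer. Simplifying inclusion-exclusion formulas. arXiv:1207.2591.
\bibitem{HHH} L. Hambardzumyan, H. Hatami and P. Hatami. Dimension-free bounds and structural results in communication complexity. \emph{Israel J. Math.} 253, 2023.
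\bibitem{HBDS} C. Hertrich, A. Basu, M. Di Summa and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. \emph{SIAM J. Discrete Math.} 37, 2023.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{JR} K. Jansen and L. Rohwedder. On integer programming and convolution. \emph{ITCS}, 2019.
\bibitem{KPS} C. Koutschan, A. Ponomarchuk and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421.
\bibitem{LL} S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.
\bibitem{MS} I. Mann and L. S. Shapley. Values of large games, VI: evaluating the electoral college exactly. RAND memorandum, 1962.
\bibitem{MBK} R. Marzouk, S. Bassan and G. Katz. SHAP meets tensor networks: provably tractable explanations with parallelism. \emph{NeurIPS}, 2025.
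\bibitem{Mas} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696.
\bibitem{NW} D. Q. Naiman and H. P. Wynn. Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling. \emph{Ann. Statist.} 25, 1997.
\bibitem{Owen} G. Owen. Multilinear extensions of games. \emph{Management Science} 18, 1972.
\bibitem{Sud} A. Sudjianto, W. Knauth, R. Singh, Z. Yang and A. Zhang. Unwrapping the black box of deep ReLU networks: interpretability, diagnostics, and simplification. arXiv:2011.04041.
\bibitem{VdB} G. Van den Broeck, A. Lykov, M. Schleich and D. Suciu. On the tractability of SHAP explanations. \emph{J. Artificial Intelligence Res.} 74, 2022.
\bibitem{VG} A. N. Varchenko and I. M. Gel'fand. Heaviside functions of a configuration of hyperplanes. \emph{Funct. Anal. Appl.} 21, 1987.
\bibitem{VM} M. J. Villani and P. McBurney. Unwrapping all ReLU networks. arXiv:2305.09424.
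\bibitem{VS} M. J. Villani and N. Schoots. Any deep ReLU network is shallow. arXiv:2306.11827.
\bibitem{WS} S. Wang and X. Sun. Generalization of hinging hyperplanes. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{Zan} L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001.
\end{thebibliography}

\appendix

\section{Proof of the Expansion of a Region}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Write $\chi(A)=[A\ne\emptyset]$. Fix $x\in D$. For a convex set $K$ with $x\in K\subseteq D$, put
\[
S_j(K)=\sum_{(\psi,F)\in\Lambda_j}\psi(x)\,\chi(F\cap K).
\]
We prove by induction on $j$ that $S_j(K)=[x\in P_j]$ for every such $K$. The lemma is the case $j=N$, $K=D$. The claim is clear for $j=0$. Let $j\ge1$ and $a=a_j$.

\emph{Case 1: $a(x)\ge0$.} In each of (i)--(iii), the pairs that replace $(\psi,F)$ contribute $\psi(x)\chi(F\cap K\cap\{a\ge0\})$ to $S_j(K)$. Hence
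\[
S_j(K)=S_{j-1}(K\cap\{a\ge0\})=[x\in P_{j-1}]=[x\in P_j].
\]

\emph{Case 2: $a(x)<0$ and $K$ is open.} We claim that the pairs that replace $(\psi,F)$ contribute
\begin{equation}\label{eq:contribution}
\psi(x)\bigl(\chi(F\cap K)-\chi(F\cap K\cap\{a<0\})\bigr).
\end{equation}
In (i) this holds because $F\cap\{a<0\}$ is empty. In (ii) and (iii) there is $z\in F$ with $a(z)<0$. If $y\in F\cap K$ has $a(y)\le0$, then a small step from $y$ towards $z$ stays in $F\cap K$ and makes $a$ negative. So the difference in \eqref{eq:contribution} is $1$ when $F\cap K$ is nonempty and $a>0$ throughout it, and is $0$ otherwise.

In (iii) the difference is therefore $0$. The contribution is also $0$, since $[a(x)\ge0]=0$. In (ii) the contribution is
\[
\psi(x)\bigl(\chi(F\cap K\cap\{a\ge0\})-\chi(F\cap K\cap\{a=0\})\bigr).
\]
As $F\cap K$ is convex, this difference too is $1$ when $F\cap K$ is nonempty and $a>0$ throughout it, and $0$ otherwise. This proves the claim. Both $K$ and $K\cap\{a<0\}$ contain $x$, so
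\[
S_j(K)=S_{j-1}(K)-S_{j-1}(K\cap\{a<0\})=0=[x\in P_j].
\]

\emph{Case 3: $a(x)<0$ and $K$ is arbitrary.} Choose a point of $F\cap K$ for each $(\psi,F)\in\Lambda_j$ for which there is one. Let $C\subseteq K$ be the convex hull of these points and $x$. It is compact and meets the same sets $F$ as $K$ does. Each $F$ is the intersection of $D$ with a closed polyhedron. So for small $\delta>0$, the open $\delta$-neighbourhood $K'$ of $C$ lies in $D$ and also meets exactly these sets. It is convex, and Case 2 gives $S_j(K)=S_j(K')=0$.
\end{proof}

\section{Proof that the Terms are Few and Short}

\begin{proof}[Proof of Lemma \ref{lem:short}]
On $P_{j-1}$ we have $a_j=\pm g_j$. Lemma \ref{lem:shared} therefore holds with $a_j$ in place of $g_j$ whenever $F\subseteq Q\cap P_{j-1}$, for any $Q\in\Cells_{j-1}$. We use it in this form.

\emph{Number of terms.} We assign to the pairs $(\psi,F)\in\Lambda_j$ distinct cells of $\Cells_j$, each containing the corresponding $F$. For $j=0$ the cell is $D$. Suppose that $(\psi,F)\in\Lambda_{j-1}$ is assigned $Q$. In (i) and (iii), some child of $Q$ contains $F$, and we assign it to the resulting pair, if there is one. In (ii), $Q$ has two children. One contains $F\cap\{a_j\ge0\}$ and is assigned to the first new pair. The other contains $F\cap\{a_j\le0\}\supseteq F\cap\{a_j=0\}$ and is assigned to the second. Distinct cells have distinct children, so $|\Lambda_N|\le R$.

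\emph{Length of terms.} Let $(\psi,F)\in\Lambda_N$, and suppose that the factors of $\psi$ were appended at steps $j_1<\dots<j_k$. Just before step $j_r$, the set in the ancestor of this pair lies in $\{a_{j_1}=\dots=a_{j_{r-1}}=0\}$. On that set $a_{j_r}$ takes the value zero and a negative value. Thus the linear parts of $a_{j_1},\dots,a_{j_k}$ are linearly independent. All these functions vanish on $F$.

Pick $y\in F$, let $J=\{j:a_j(y)=0\}$, and define affine subspaces through $y$ by
\[
E_j=\bigcap_{i\in J,\;i\le j}\{a_i=0\},\qquad E_0=\mathbb R^n.
\]
Then $\codim E_N\ge k$. Since $y\in P$ and $D$ is open, there is an open ball $U\subseteq D$ around $y$ on which every $a_j$ with $j\notin J$ is positive. It follows that $U\cap E_j\subseteq P_j$ for all $j$.

We claim that at least $2^{\codim E_j}$ cells of $\Cells_j$ contain $U\cap E_j$. This is clear for $j=0$. Let $Q\in\Cells_{j-1}$ contain $U\cap E_{j-1}$. If $E_j=E_{j-1}$, then $a_j$ is positive or identically zero on $U\cap E_{j-1}$, so a child of $Q$ contains this set. Otherwise the codimension rises by one, and $a_j$ vanishes at $y$ without vanishing on all of $E_{j-1}$. It then takes both signs on $U\cap E_{j-1}$, so $Q$ has two children, and both contain $U\cap E_j$. The claim follows by induction, and gives $R\ge2^k$.
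\end{proof}

For generic networks, the doubling in the last paragraph reflects the cubical structure described by Masden \cite{Mas}. The argument here needs no genericity.

\section{Proof of Existence of a Shallow Forest for Every Network}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
(a) A factor is appended at step $j$ only if $a_j$ has a negative value on $P_{j-1}$. In that case $P_{j-1}$ is split, so $\pm a_j$ is a test.

Choose $p\in D$ at which no test vanishes. For $x\in X$ and $0<\varepsilon\le1$, the point $x_\varepsilon=x+\varepsilon(p-x)$ lies in $D$. For all sufficiently small $\varepsilon$, each test has a fixed nonzero sign at $x_\varepsilon$. These points therefore lie in exactly one region $P(x)$, and $x\in\overline{P(x)}$. Put $X_P=\{x\in X:P(x)=P\}$. If $\pm a$ is a test, then for small $\varepsilon$
\[
[a(x_\varepsilon)\ge0]=\begin{cases}[a(x)\ge0]&\text{if }a(p)>0,\\{}[a(x)>0]&\text{if }a(p)<0,\end{cases}
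\]
and $[a(x_\varepsilon)<0]$ is the complementary condition. Apply Lemma \ref{lem:identity} at $x_\varepsilon$ and make these substitutions. This expresses $[x\in X_P]$ on all of $X$, with the bounds of Lemma \ref{lem:short}.

(b) By continuity, $\Net=\eta_P$ on $\overline P$. Hence $\Net(x)=\sum_P\eta_P(x)[x\in X_P]$, and we substitute (a).

(c) The tests and local models have polynomial bit size. Constructing the cells and lists takes $O(NR^2)$ feasibility checks for systems of strict and weak linear inequalities, each of which is solved by linear programming. To find $p$, take a rational point $p_0\in D$ and try $p_0+(t,t^2,\dots,t^n)$ for $nR$ distinct, sufficiently small rationals $t$ of polynomial bit size. Each test is nonconstant, so it vanishes at no more than $n$ of these points.
\end{proof}

\section{Proof of Sharpness}

Part (a) uses invariance under translations, as in the arity lower bounds of \cite{HBDS,KPS}.

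\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) For affine functions $\ell_1,\dots,\ell_k$, the recursion
\begin{equation}\label{eq:max}
m_0=0,\qquad m_j=m_{j-1}+\sigma(\ell_j-m_{j-1})
\end{equation}
computes $\max\{0,\ell_1,\dots,\ell_k\}$ with $k$ neurons, and hence with at most $2^k$ regions. Take $f=\max\{0,x_1,\dots,x_k\}$, and let $O$ be the open negative orthant. Its indicator $\mathbf 1_O$ is a tree with $k+1$ leaves.

Suppose that $f$ is a sum of rules of length less than $k$. Differentiate this identity away from the hyperplanes involved. Since $1-\sum_i\partial_if=\mathbf 1_O$ almost everywhere, we obtain
\begin{equation}\label{eq:orthant}
\mathbf 1_O=\sum_rc_r\mathbf 1_{C_r}\quad\text{almost everywhere near }0,
\end{equation}
with constants $c_r$ and each $C_r$ an intersection of fewer than $k$ half-spaces. Conditions whose boundary misses $0$ are constant near $0$, so we may take the $C_r$ to be cones. Then \eqref{eq:orthant} holds almost everywhere on $\mathbb R^k$ by scaling. If instead $\mathbf 1_O$ is a sum of rules of length less than $k$, evaluating at $tx$ and letting $t\downarrow0$ gives the same conclusion.

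Each $C_r$ is invariant under translation by some $v_r\ne0$. Let $\tau_v$ denote translation by $v$. The operator $\prod_r(\tau_{v_r}-1)$ annihilates the right side of \eqref{eq:orthant}, and sends the left side to a finite sum $\sum_u\mu_u\mathbf 1_{O+u}$. Some $\mu_u$ is nonzero: a linear functional that vanishes on no $v_r$ is maximised by the sum of exactly one subfamily of the $v_r$. Among the $u$ with $\mu_u\ne0$, choose one that is maximal in the coordinatewise order. Points of $O+u$ close to $u$ lie in none of the other translates with nonzero coefficient. The sum is thus nonzero on an open set, a contradiction.

(b) Let $f(x)=\sum_{i=1}^m\sigma(x_i-3/4)$. At most one coordinate exceeds $3/4$ on the unit ball, so there are $m+1$ regions. Suppose that a tree of depth less than $7m/16$ computes $f$. Let $V$ be the subspace orthogonal to the normals of the half-spaces on the path of $0$, so that $\dim V>9m/16$. All points of $V$ reach the same leaf. Hence $f$ is affine on the unit ball of $V$, and since it vanishes near $0$, it vanishes on that ball. Let $\pi$ be the orthogonal projection onto $V$. As $\sum_i\|\pi e_i\|^2=\dim V$, some $i$ has $\|\pi e_i\|>3/4$. The unit vector $\pi e_i/\|\pi e_i\|$ has $i$th coordinate $\|\pi e_i\|$, so $f$ is positive there, a contradiction.
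\end{proof}

\section{Proof that Trees are not Networks}

We use the trace norm argument for blocky matrices from communication complexity \cite{HHH}. A $0/1$ matrix is \emph{blocky} if its ones form rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Entrywise products of blocky matrices are blocky. A blocky $2^n\times2^n$ matrix with blocks of sizes $r_i\times c_i$ has trace norm $\sum_i\sqrt{r_ic_i}\le2^n$.

\begin{proof}[Proof of Corollary \ref{cor:disj}]
The tree checks the conditions $x_i+y_i>3/2$ in turn. Given a network with $R$ regions, append its output as one more preactivation. This gives $R'\le2R$ regions, and the output takes both signs on none of them. Sum Theorem \ref{thm:forest}(a) over the regions on which the output is nonnegative. This writes the $0/1$ matrix $\Delta(x,y)$ of positive labels as a signed sum of at most $R'^2$ conjunctions of length at most $\log_2R'$.

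On the Boolean points, a half-space condition has the form $[u(x)>v(y)]$. Replace the at most $2^{n+1}$ values of $u$ and $v$ by their ranks, written with $n+1$ bits. Splitting according to the first bit where the ranks differ writes the condition as a sum of $n+1$ blocky matrices. On the other hand, $\Delta$ is the $n$th Kronecker power of $\bigl(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\bigr)$, so its trace norm is $5^{n/2}$. Therefore
\[
5^{n/2}\le R'^2\,(n+1)^{\log_2R'}\,2^n,
\qquad\text{that is,}\qquad
\log_2R'\ge\frac{n\log_2(\sqrt5/2)}{\log_2(4n+4)}.\qedhere
\]
\end{proof}

\section{Proof of Exact SHAP Values}

The next lemma combines the generating function method for voting games \cite{MS} with Owen's integral formula \cite{Owen}.

\begin{lemma}[\textbf{SHAP Values of a Rule}]\label{lem:rule}
Let $\psi$ be a conjunction of $k$ integer conditions of weight at most $W$, and let $\eta$ be a rational polynomial of bounded degree. The SHAP values of $\eta\psi$, and the number of points of $G$ that satisfy $\psi$, can be computed in time $(nW+1)^k$ times a polynomial in the input size.
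\end{lemma}

\begin{proof}
By linearity we may assume that $\eta=\prod_jy_j^{e_j}$. Put $f=\eta\psi$. Independently for each $j$, let $Y^t_j$ equal $x_j$ with probability $t$, and $Z_j$ otherwise. The Shapley weight of $S$ is $\int_0^1t^{|S|}(1-t)^{n-1-|S|}\,dt$, so
\[
\phi_i(f)=\int_0^1\bigl(\mathbb Ef(x_i,Y^t_{-i})-\mathbb Ef(Z_i,Y^t_{-i})\bigr)\,dt .
\]
Each expectation is over a product distribution whose probabilities $\mu_j(y)$ are polynomials of degree at most one in $t$. Let $A\in\mathbb Z^{k\times n}$, with columns $A_j$, hold the linear parts of the conditions. Expand the Laurent polynomial
\[
\prod_{j=1}^n\;\sum_{y\in G_j}\mu_j(y)\,y^{e_j}\,z^{yA_j},\qquad z=(z_1,\dots,z_k),
\]
one factor at a time. In any partial product, the exponent of each variable lies in an interval of length at most $nW$, so there are at most $(nW+1)^k$ monomials. Their coefficients are polynomials in $t$ of degree at most $n$ and of polynomial bit size.

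The value of $\psi$ at a point $y$ depends only on $c=Ay$. The expectation is therefore the sum of the coefficients of $z^c$ over the vectors $c$ that satisfy the conditions, and we integrate this polynomial in $t$ exactly. Taking $\mu_j\equiv1$ and $\eta=1$ gives the count.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shap}]
Compute the forest of Theorem \ref{thm:forest} on the box $X$. It equals the network at every masked input, including those on the boundary of $X$ or of a region. Apply Lemma \ref{lem:rule} with $k\le\lfloor\log_2R\rfloor$ to each of the at most $R^2$ rules, and add the results.
\end{proof}

\section{Proof of the Optimal Exponent}\label{app:lower}

Subset Sum asks whether some subfamily of $n$ given integers in $\{1,\dots,T\}$ has sum $T$. We use two known facts.
\begin{itemize}
\item Under SETH, it has no algorithm with running time $T^{1-\varepsilon}\poly(n)$ for any $\varepsilon>0$ \cite{ABHS}.
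\item Under ETH, it has no $2^{o(n)}$ algorithm, even when $\log T=O(n)$. This follows from the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT.
\end{itemize}
Splitting the numbers into digits, as we do below, is a standard device in integer programming; see \cite{JR}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given an instance and $k\ge1$, put $B=\lfloor T^{1/k}\rfloor+1$. Let the columns of $A\in\{0,\dots,B-1\}^{k\times n}$ be the base-$B$ digits of the given integers. When a subfamily is added up, each of the $k-1$ internal carries lies in $\{0,\dots,n\}$. So the instance is solvable exactly when $Ay=b$ has a solution $y\in\{0,1\}^n$ for one of $(n+1)^{k-1}$ explicit integer vectors $b$, whose entries are $O(nB)$. Define
\[
\Phi(b)=\sum_{y\in\{0,1\}^n}\omega(y)\,[Ay\le b],\qquad\omega(y)=\frac{|y|!\,(n-|y|)!}{(n+1)!}.
\]
The numbers $\omega(y)$ are positive and sum to $1$. Inclusion--exclusion in each coordinate gives
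\[
\sum_{e\in\{0,1\}^k}(-1)^{|e|}\Phi(b-e)=\sum_y\omega(y)\,[Ay=b].
\]
Hence at most $(2n+2)^k$ evaluations of $\Phi$ decide the instance. We now obtain $\Phi(b)$ from the SHAP value $\phi_0$ of an extra feature $y_0$, for which $\omega(y)$ is the Shapley weight of the coalition $y$. Write $u=Ay-b$, which is an integer vector at every masked input.

(a) Take $k=\lfloor\log_2R\rfloor$, and compute $\max\{0,u_1-y_0,\dots,u_k-y_0\}$ by \eqref{eq:max}. The marginal contribution of $y_0$ is $[u\le0]-1$, so $\phi_0=\Phi(b)-1$. There are at most $2^k\le R$ regions. The tests have the form $u_j-y_0$ or $u_j-u_i$, so we may take $W=B$. The supposed algorithm would solve Subset Sum in time $T^{1-\varepsilon/k}\poly(n,\log T)$, contradicting SETH.

(b) Take $\log T=O(n)$ and $k=\lceil\sqrt n\,\rceil$. Use the network $\sigma\bigl(y_0-\sum_j\sigma(u_j)\bigr)$, which has two hidden layers. The marginal contribution of $y_0$ is $[u\le0]$, so $\phi_0=\Phi(b)$. Here $R\le2^{k+1}$ and we may take $W=kB$, which gives $M=2^{O(\sqrt n)}$. An $M^{o(\log M)}$ algorithm would solve Subset Sum in time $(2n+2)^k2^{o(n)}=2^{o(n)}$, contradicting ETH.

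(c) Each leaf is a rule of length at most $R-1$, so Lemma \ref{lem:rule} gives the upper bound. For the lower bound take $k=R-1$. The function $y_0[u\le0]$ is a tree with $R$ leaves and has $\phi_0=\Phi(b)$. Conclude as in (a).
\end{proof}

\section{Statement and Proof of SHAP Values from Masked Inputs}\label{app:masked}

Suppose that the neurons form $L$ hidden layers, each depending only on the input and on earlier layers. Let $R_0$ bound the number of activation patterns $([g_j>0])_j$ attained on the grid $G$. Fixing a pattern turns each preactivation into an affine function. Let $W_0\ge1$ bound the weights of these functions over the attained patterns.

\begin{theorem}[\textbf{Counting Only the Masked Inputs}]
Put $\kappa=L\log_2(1+R_0/L)$.
\begin{enumerate}
\item[(a)] All SHAP values can be computed exactly in time $\poly(s,R_0)\,(2nW_0+2)^{\kappa+1}$.
\item[(b)] Assume SETH, and fix $L\ge2$, $q\ge1$, $\varepsilon>0$ and $R_0=L2^q$. No algorithm runs in time $\poly(s)\,W_0^{(L-1)q/2-\varepsilon}$. In this range the exponent in (a) is optimal up to an absolute constant factor.
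\item[(c)] For unbounded $L$, the problem is NP-hard even when $R_0\le L+1$ and $W_0\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use a standard interpolation fact, compare \cite{ARS}. The functions on a set $C$ of $r$ binary vectors are spanned by $r$ products of at most $\log_2r$ literals. For $r=1$, take the empty product. Otherwise choose a literal $\lambda$ whose true set $C_0\subset C$ satisfies $0<|C_0|\le r/2$. Take the products for $C\setminus C_0$, together with $\lambda$ times the products for $C_0$. The first group fits any function on $C\setminus C_0$, and the second corrects it on $C_0$.

Fix an attained pattern, and let $G^{(l)}$ be the set of points of $G$ that agree with it on the first $l$ layers. Let $r_l$ be the number of activation vectors of layer $l$ on $G^{(l-1)}$. On $G^{(l-1)}$, the states of layer $l$ are half-space conditions of weight at most $W_0$. So the indicator of $G^{(l)}$ agrees there with a combination of $r_l$ conjunctions of length at most $\log_2r_l$, whose coefficients are found by linear algebra. The product of these $L$ expressions is the indicator of the pattern on all of $G$.

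At least $r_l-1$ attained patterns first differ from ours at layer $l$. Hence $\sum_l(r_l-1)<R_0$, and the inequality of arithmetic and geometric means gives $\prod_lr_l\le2^\kappa$. The product thus has at most $2^\kappa$ terms, each of length at most $\kappa$.

The attained patterns can be found one neuron at a time. Given those of the first $j$ neurons, build their indicators as above. Then use Lemma \ref{lem:rule} to count the points of each pattern with $g_{j+1}>0$ and with $g_{j+1}\le0$, which adds one condition. At the end, multiply each indicator by its local linear model and apply Lemma \ref{lem:rule} again.

(b) In Appendix \ref{app:lower} take $k=(L-1)q$, and divide $u_1,\dots,u_k$ into $L-1$ layers of size $q$. Let $H=O(nB)$ be a positive integer upper bound for all $u_j$ on $G$. Put
\[
z_j=\sigma\Bigl(u_j-H\sum_{i\text{ in earlier layers}}z_i\Bigr),\qquad\Net=\sigma\Bigl(y_0-\sum_jz_j\Bigr).
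\]
At a masked input, the first layer that contains a positive $u_j$ has total activation at least $1$, which switches off all later neurons. So $\Net=y_0[u\le0]$ on $G$, and $\phi_0=\Phi(b)$. At most $(L-1)(2^q-1)+2\le L2^q$ patterns occur, and we may take $W_0=O(qnB^2)$. The supposed algorithm would solve Subset Sum in time $T^{1-2\varepsilon/k}\poly(n,\log T)$.

(c) Take a CNF formula with $L-1$ clauses, none of which repeats a variable. Use the network of (b) with $q=H=1$, where $u_j$ is one minus the sum of the literals of clause $j$. At most $L+1$ patterns occur, the weights are at most $2$, and $\phi_0>0$ exactly when the formula is satisfiable.
\end{proof}

\end{document}
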